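# The exact worst-case convergence exponent of the Lagrangian–DNN relaxation for a class of quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim, Kojima and Toh proved that, for a feasible quadratic optimization problem (QOP) with complementarity constraints over a polytope, the Lagrangian–doubly nonnegative (DNN) bound converges to the DNN bound as the Lagrangian parameter $\lambda$ tends to infinity. We determine the worst-case exponent of this convergence. Suppose that the polytope has dimension $d$ and the feasible set has affine dimension $f$, and let $k=\max\{0,d-\max\{f,2\}\}$. Then the gap between the two bounds is $O(\lambda^{-1/(2^{k+1}-1)})$, with a constant depending on the instance. For every pair $0\le f\le d$, we construct an instance that attains this order. In particular, the gap is $O(1/\lambda)$ for unconstrained binary QOPs and quadratic assignment problems, whereas a problem with $2k+2$ binary variables and $k$ equations can require $\lambda$ to be doubly exponential in $k$. In terms of the order $n$ of the matrix variable, the worst-case exponent is $\Theta(2^{-n})$, and this order already occurs with a fixed number of linear equations.

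**Keywords** Quadratic optimization with complementarity constraints · Lagrangian–DNN relaxation · Convergence rate · Error bound · Facial reduction

**Mathematics Subject Classification** 90C20 · 90C22 · 90C25

## 1 Introduction

This paper concerns lower bounds for the quadratic optimization problem (QOP)

$$\text{minimize }\left\{u^TQu+2c^Tu \;\middle|\; u\in\mathbb R^m_+,\ Au+b=0,\ u_iu_j=0\ ((i,j)\in\mathcal E)\right\},\tag{1}$$

where $\mathcal E$ is a set of pairs of distinct indices. Throughout, (1) is feasible and the set $\{u\in\mathbb R^m_+:Au+b=0\}$ is bounded. We write $d$ for the dimension of this polytope and $f$ for the dimension of the affine hull of the feasible set of (1).

Burer [4] showed that a large class of such problems can be reformulated over the completely positive (CPP) cone. Arima, Kim and Kojima [1] moved the linear and complementarity constraints into the objective function with one parameter $\lambda$. Kim, Kojima and Toh [9] made this approach computable by using the doubly nonnegative (DNN) cone. Their main theoretical result [9, Lemma 3] is that the resulting Lagrangian–DNN bound increases to the DNN bound as $\lambda\to\infty$. The framework was extended to general cones in [2], and its duality theory was developed further in [8]. Cifuentes, Dey and Xu [5] showed that the dual of Burer's reformulation need not attain its optimal value. The convergence results of [2,9] do not say how large $\lambda$ must be.

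Error bounds give a partial answer. Sturm [15] derived Hölder error bounds for semidefinite systems from facial reduction [3]. Lourenço [10, Proposition 41] extended them to the DNN cone, building on [11]. Each facial reduction step halves the Hölder exponent. For (1), at most $d-f$ steps are needed after the linear equations are eliminated, which leads to a gap of $O(\lambda^{-1/(2^{d-f+1}-1)})$. Hu [7] recently determined the worst-case number of steps for semidefinite relaxations of binary programs with lifted linear equations and no sign constraints on the matrix. A count of steps bounds the gap only from above, however, and it ignores the special form of the residual that $\lambda$ penalizes.

Our purpose is to find the true exponent. Let

$$k=\max\{0,\ d-\max\{f,2\}\},\qquad \alpha_k=\frac1{2^{k+1}-1}.$$

The results are as follows.

- The gap is $O(\lambda^{-\alpha_k})$ for every instance (Theorem 1). For $f\ge2$, this is the estimate given by facial reduction. For $f\le1$, it saves up to two steps, because reduction steps in subspaces of dimension at most three turn out to cost nothing.
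- For every pair $0\le f\le d$, some instance has gap at least $\frac15\lambda^{-\alpha_k}$ for all $\lambda\ge1$, although its DNN relaxation is exact (Theorem 2). Hence $\alpha_k$ is the exact worst-case exponent.
- In terms of the order $n$ of the matrix variable, the worst-case exponent is $\Theta(2^{-n})$. This order is attained with a fixed number of equations and data in $\{0,\pm1\}$ (Theorem 3).

Our instances use repeated squaring. This idea underlies Sturm's example [15] and the sum-of-squares certificates with doubly exponential coefficients of O'Donnell [12] and of Raghavendra and Weitz [14]. Here it has to be realized with linear and complementarity constraints only, with a nonnegative matrix, and without wasting any dimension.

Section 2 fixes the notation and the model. Section 3 proves the upper bound on the gap. Section 4 constructs the worst-case instances and discusses cones other than the DNN cone. Section 5 applies the results to the problem classes tested in [9], and Sect. 6 contains final remarks.

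## 2 Preliminaries

### 2.1 Notation and symbols

In the space $\mathbb S^n$ of symmetric matrices, $X\bullet Y$ is the trace inner product and $\|X\|$ is the Frobenius norm. The cones of positive semidefinite and of entrywise nonnegative matrices are $\mathbb S^n_+$ and $\mathbb N$. The DNN cone is $\mathbb D=\mathbb S^n_+\cap\mathbb N$. The CPP cone $\mathbb C^*$ is the convex hull of $\Gamma=\{xx^T:x\in\mathbb R^n_+\}$.

For a subspace $L\subset\mathbb R^n$, let $\mathbb S(L)$ be the space of symmetric matrices with range in $L$, and let $\Pi_L^\perp$ be the orthogonal projector onto $L^\perp$. The coordinate vectors are $e_i$.

Let $\mathbb B=\{X\in\mathbb D:\operatorname{tr}X\le1\}$. We write $\varphi(X)\lesssim\psi(X)$ if there is a constant $\kappa$ such that $\varphi(X)\le\kappa\psi(X)$ for all $X\in\mathbb B$. These constants, and those in $O(\cdot)$, may depend on the instance.

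We use Hoffman's bound [6]: the distance from $z$ to a polyhedral cone $\{z:Bz=0,\ B'z\ge0\}$ is at most $\kappa(\|Bz\|+\|\min\{B'z,0\}\|)$, with $\kappa$ independent of $z$.

### 2.2 A quadratic optimization model

As in [9], we work with the more general problem

$$\zeta=\min\left\{Q_0\bullet xx^T \;\middle|\; x\in\mathbb R^n_+,\ H_0\bullet xx^T=1,\ H_1\bullet xx^T=0\right\}.\tag{2}$$

The standing assumptions are those of [9], stated after the homogeneous constraints have been summed into $H_1$.

**Condition (a)** Problem (2) is feasible.

**Condition (b)** $H_0$ and $H_1$ are nonzero elements of $\mathbb S^n_++\mathbb N$.

**Condition (c)** The only $X\in\mathbb D$ with $H_0\bullet X=H_1\bullet X=0$ is $X=O$.

Problem (1) takes the form (2) with $n=m+1$ and $x=(1,u)$, and then satisfies the three conditions [9, Lemma 1]. The matrices are conveniently described through Gram vectors. If $X$ is the Gram matrix of $g_0,g_1,\dots,g_m$, then

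$$\begin{aligned}
Q_0\bullet X&=\sum_{i,j}Q_{ij}\langle g_i,g_j\rangle+2\sum_ic_i\langle g_0,g_i\rangle,\qquad H_0\bullet X=\|g_0\|^2,\\
H_1\bullet X&=\sum_l\Big\|b_lg_0+\sum_iA_{li}g_i\Big\|^2+\sum_{(i,j)\in\mathcal E}\langle g_i,g_j\rangle .
\end{aligned}\tag{3}$$

For a closed cone $\mathbb K$ with $\Gamma\subset\mathbb K\subset\mathbb D$, the conic and Lagrangian–conic relaxations of (2) are

$$\eta(\mathbb K)=\min\{Q_0\bullet X\mid X\in\mathbb K,\ H_0\bullet X=1,\ H_1\bullet X=0\},\tag{4}$$

$$\eta(\lambda,\mathbb K)=\inf\{(Q_0+\lambda H_1)\bullet X\mid X\in\mathbb K,\ H_0\bullet X=1\}.\tag{5}$$

We study the gap $\Delta(\lambda,\mathbb K)=\eta(\mathbb K)-\eta(\lambda,\mathbb K)\ge0$. By [9, Lemma 3], it decreases to $0$. The same lemma shows that, for convex $\mathbb K$ and large $\lambda$, problem (5) and its dual have the same value. Our rates therefore hold for the dual as well.

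Fix a decomposition $H_1=P+N$ with $P\in\mathbb S^n_+$ and $N\in\mathbb N$. We may assume that $N$ has zero diagonal, since its diagonal can be moved into $P$. For problem (2), let $\mathcal E$ be the set of pairs $(i,j)$, regarded as unordered, with $N_{ij}>0$. Let $r$ be the dimension of the cone $\ker P\cap\mathbb R^n_+$, and let $s$ be the dimension of the linear span of the feasible set of (2). Define

$$k=\max\{0,\ r-\max\{s,3\}\}.\tag{6}$$

For problem (1), we take $P$ and $N$ from the two sums in the formula (3) for $H_1$. Then $\ker P\cap\mathbb R^n_+$ is the cone over the polytope. Thus $r=d+1$ and $s=f+1$, and (6) agrees with the definition of $k$ in Sect. 1.

## 3 Main results

In Sects. 3.1 and 3.2 we estimate the distance from a DNN matrix to the face

$$\mathbb F=\{X\in\mathbb D:H_1\bullet X=0\}.$$

Section 3.3 converts the estimate into a convergence rate.

### 3.1 Two kinds of reduction steps

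Let $X^\circ\in\mathbb F$ have maximum rank, and let $M$ be its range. Since $\mathbb F$ is closed under addition, $M$ contains the range of every element of $\mathbb F$. In particular, $\dim M\ge s\ge1$.

Call a subspace $L$ *admissible* if $M\subset L\subset\ker P$. For any subspace $L$ and $X\in\mathbb D$, put

$$\mathbb P(L)=\{Y\in\mathbb S(L)\cap\mathbb N: Y_{ij}=0\ ((i,j)\in\mathcal E)\},\qquad 
\rho_L(X)=\Big(\Pi_L^\perp\bullet X+\sum_{(i,j)\in\mathcal E}X_{ij}\Big)^{1/2}.$$

The cone $\mathbb P(L)$ is polyhedral, and $\mathbb P(L)\cap\mathbb S^n_+=\mathbb F$ when $L$ is admissible. On $\mathbb B$, the function $\rho_L$ is bounded and

$$\|X\Pi_L^\perp\|\le\|X^{1/2}\|\,\|X^{1/2}\Pi_L^\perp\|\le(\Pi_L^\perp\bullet X)^{1/2}.$$

Hence Hoffman's bound gives

$$\operatorname{dist}(X,\mathbb P(L))\lesssim\|X\Pi_L^\perp\|+\sum_{(i,j)\in\mathcal E}X_{ij}\lesssim\rho_L(X).\tag{7}$$

Given $L$, write $C=L\cap\mathbb R^n_+$ and $C_i=\{x\in C:x_i=0\}$. Call $L$ *reduced* if both of the following hold:

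- $C$ spans $L$.
- For every $(i,j)\in\mathcal E$ with $C_i\ne C$ and $C_j\ne C$, neither of the faces $C_i,C_j$ contains the other.

Assertion (i) below is the usual facial reduction step, with the polyhedral constraints kept apart as in [10,11]. Assertion (ii) is a step that does not change the exponent.

**Lemma 1** *Let $L$ be admissible.*

(i) *If $L\ne M$, there is an admissible $L'\subsetneq L$ with $\rho_{L'}(X)\lesssim\rho_L(X)^{1/2}$.*

(ii) *If $L$ is not reduced, there is an admissible $L'\subsetneq L$ with $\rho_{L'}(X)\lesssim\rho_L(X)$.*

*Proof* Either estimate forces $\rho_{L'}(X^\circ)=0$, and hence $M\subset L'$. So it suffices to find $L'\subsetneq L$ satisfying the estimate.

(i) No element of $\mathbb P(L)$ is positive definite on $L$. By separation in $\mathbb S(L)$, there is a nonzero $W\in\mathbb S(L)\cap\mathbb S^n_+$ with $W\bullet Y\le0$ for all $Y\in\mathbb P(L)$. By (7), $W\bullet X\lesssim\rho_L(X)$. Let $L'=L\cap\ker W$. The positive semidefinite matrices $\Pi_{L'}^\perp$ and $\Pi_L^\perp+W$ have the same kernel, so

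$$\rho_{L'}(X)^2\lesssim\rho_L(X)^2+W\bullet X\lesssim\rho_L(X).$$

(ii) We first find indices $i,j$ and $\kappa\ge0$ such that $x_i$ is not identically zero on $L$, the inequality $x_i\le\kappa x_j$ holds on $C$, and either $\kappa=0$ or $(i,j)\in\mathcal E$.

The span of $C$ is $\{x\in L:x_i=0\text{ whenever }C_i=C\}$. So if $C$ does not span $L$, some $i$ works with $\kappa=0$. Otherwise, $C_j\subset C_i\ne C$ for some $(i,j)\in\mathcal E$. A suitable $\kappa$ then exists because $C$ has finitely many extreme rays.

By Farkas' lemma, $\kappa e_j-e_i=w+v$ with $w\in L^\perp$ and $v\ge0$. For $X\in\mathbb B$, we have $e_i^TXv\ge0$. The Cauchy–Schwarz inequality gives

$$X_{ii}=\kappa X_{ij}-e_i^TXw-e_i^TXv\le\kappa\rho_L(X)^2+\|w\|\,X_{ii}^{1/2}\rho_L(X).$$

Therefore $X_{ii}\lesssim\rho_L(X)^2$. For $L'=\{x\in L:x_i=0\}$, we obtain

$$\rho_{L'}(X)^2\lesssim\rho_L(X)^2+X_{ii}\lesssim\rho_L(X)^2.\qquad\square$$

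The reduction can sometimes be stopped before $M$ is reached. Call an admissible subspace $L$ *regular* if

$$Y\in\mathbb P(L)\ \text{ and }\ \Pi_M^\perp Y\Pi_M^\perp\in\mathbb S^n_+\quad\Longrightarrow\quad Y\Pi_M^\perp=O.$$

The subspace $M$ itself is regular. This condition is in the spirit of Pataki's closedness criteria [13].

**Lemma 2** *If $L$ is regular, then $\operatorname{dist}(X,\mathbb F)\lesssim\rho_L(X)$.*

*Proof* Let $\Pi=\Pi_M^\perp$. The cone $\{Y\Pi:Y\in\mathbb P(L)\}$ is polyhedral, hence closed. On this cone, the function $V\mapsto\operatorname{dist}(\Pi V,\mathbb S^n_+)$ is continuous and positively homogeneous. By regularity, it vanishes only at $O$. Thus, for some $\kappa$,

$$\|Y\Pi\|\le\kappa\operatorname{dist}(\Pi Y\Pi,\mathbb S^n_+)\qquad(Y\in\mathbb P(L)).$$

Let $X\in\mathbb B$, and let $Y$ be its nearest point in $\mathbb P(L)$. Since $\Pi X\Pi\in\mathbb S^n_+$,

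$$\|X\Pi\|\le\|X-Y\|+\|Y\Pi\|\le(1+\kappa)\|X-Y\|\lesssim\rho_L(X).$$

The first inequality of (7), applied to $M$, now gives $Y'\in\mathbb P(M)$ with $\tau:=\|X-Y'\|\lesssim\rho_L(X)$. The matrix $Y'$ has range in $M$ and no eigenvalue below $-\tau$. If $\mu$ is the smallest positive eigenvalue of $X^\circ$, then

$$Y'+(\tau/\mu)X^\circ\in\mathbb P(M)\cap\mathbb S^n_+=\mathbb F.$$

This matrix is within $(1+\|X^\circ\|/\mu)\tau$ of $X$. $\square$

### 3.2 Subspaces of dimension at most three

**Lemma 3** *Every reduced admissible subspace $L$ with $\dim L\le3$ is regular.*

*Proof* Suppose first that $\dim L\le2$. For each $(i,j)\in\mathcal E$, either one of $C_i,C_j$ equals $C$, or they are the two extreme rays of $C$. Hence $pp^T\in\mathbb F$ whenever $p$ generates an extreme ray of $C$. These vectors span $L$, so $L=M$.

It remains to treat $\dim L=3$ and $M\ne L$. Then $C$ is a cone over a polygon, and no element of $\mathbb P(L)$ is positive definite on $L$.

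Choose an inner normal in $L$ for each facet of $C$, and let $\mathcal A$ be the set of these normals. In this proof, $a$ and $b$ denote elements of $\mathcal A$, and $F_a$ is the facet with normal $a$. Write $a\sim b$ if $C_i\subset F_a$ and $C_j\subset F_b$ for some $(i,j)\in\mathcal E$.

The projection of $e_i$ onto $L$ exposes $C_i$. It is therefore a combination, with positive coefficients, of all $a$ with $C_i\subset F_a$. Consequently, $Y\in\mathbb S(L)$ belongs to $\mathbb P(L)$ if and only if

$$a^TYb\ge0\ \text{ for all }a,b\in\mathcal A,\quad\text{with equality when }a\sim b.\tag{8}$$

The conditions in (8) that involve a given $a$ say that $Ya$ lies in the face

$$G_a=\{x\in C:b^Tx=0\text{ for all }b\sim a\}=\bigcap\{C_j:(i,j)\in\mathcal E,\ C_i\subset F_a\},$$

where an empty intersection means $C$. We use two observations.

**(A)** If $Z\in\mathbb F$, and $Y\in\mathbb S(L)$ satisfies (8) for all pairs with $a^TZb=0$, then $Y+tZ\in\mathbb P(L)$ for all large $t$.

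**(B)** If $G_a\ne\{0\}$, then $G_a\not\subset F_a$.

Observation (A) is immediate. To prove (B), suppose that $\{0\}\ne G_a\subset F_a$. Then $G_a$ contains an extreme ray $R$ of $F_a$. The faces containing $R$ are $R$, $F_a$, one other facet, and $C$. So some $C_j$ in the intersection defining $G_a$ equals $R$ or $F_a$. Its partner $C_i$ is a face of $F_a$ and is incomparable with $C_j$, since $L$ is reduced. Hence $C_j=R$, and $C_i$ is the other extreme ray of $F_a$. But $C_j\subset F_a$, so $C_i$ also occurs in the intersection. This contradicts $R\subset G_a$.

*Case 1: $\dim M=1$.* Here $\mathbb F$ is generated by $pp^T$ for some $p\in C$. Every $x\in C$ whose support lies in that of $p$ satisfies $xx^T\in\mathbb F$. Hence $p$ generates an extreme ray of $C$. Let $F_a$ and $F_b$ be the two facets containing $p$. Their normals span $L\cap M^\perp$.

The pairs at which $Z=pp^T$ vanishes are exactly those involving $a$ or $b$. Applying (A) to $Y=xx^T$ shows that

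$$x\in L,\quad(a^Tx)x\in G_a,\quad(b^Tx)x\in G_b\quad\Longrightarrow\quad x\in M.\tag{9}$$

By (9), $G_a\cap F_b\subset M$. If $p\in G_a$, then (B) would give $G_a\supset F_b$, which is impossible. The same argument applies with $a$ and $b$ exchanged. Thus

$$G_a\cap F_b=G_b\cap F_a=\{0\},\qquad p\notin G_a\cup G_b.\tag{10}$$

Let $Y\in\mathbb P(L)$ be positive semidefinite on $\operatorname{span}\{a,b\}$. Put $x=Ya\in G_a$ and $x'=Yb\in G_b$. We must show that $x=x'=0$.

If one of them is nonzero, then (10) gives $b^Tx=a^Tx'>0$. The positive semidefinite matrix

$$\begin{pmatrix}a^Tx&a^Tx'\\ b^Tx&b^Tx'\end{pmatrix}$$

then has positive entries. It is singular, since otherwise $Y+tpp^T\in\mathbb P(L)$ would be positive definite on $L$ for large $t$. Hence $x-\kappa x'=\beta p$ for some $\kappa>0$ and $\beta\in\mathbb R$.

Since $G_a$ and $G_b$ are faces, $\beta>0$ would imply $p\in G_a$, and $\beta<0$ would imply $p\in G_b$. So $\beta=0$ and $x\in G_a\cap G_b$. Now (9) gives $x\in M$, which contradicts $b^Tx>0$.

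*Case 2: $\dim M=2$.* The columns of $X^\circ$ are nonnegative and span $M$. So $M\cap\mathbb R^n_+$ has two extreme rays, generated by vectors $p$ and $q$, and neither support contains the other. Write

$$X^\circ=\beta_1pp^T+\beta_2qq^T+\beta_3(pq^T+qp^T),\qquad\beta_1,\beta_2>0.$$

Choose $i,j$ with $p_i>0=q_i$ and $q_j>0=p_j$. Then $X^\circ_{ij}=\beta_3p_iq_j$, so $\beta_3\ge0$. Consequently $Z=pp^T+qq^T$ vanishes wherever $X^\circ$ does, and $Z\in\mathbb F$.

Let $y$ span $L\cap M^\perp$. If $Y'\in\mathbb S(L)$ and $y^TY'y>0$, then $Y'+tZ$ is positive definite on $L$ for large $t$. So (A) has the following consequence.

**(C)** No $Y'\in\mathbb S(L)$ with $y^TY'y>0$ satisfies (8) for all pairs with $a^TZb=0$.

We must show that $Yy=0$ whenever $Y\in\mathbb P(L)$ and $y^TYy\ge0$.

*Case 2a: some facet contains both $p$ and $q$.* We may take $y$ to be its normal. Let $F_a$ and $F_b$ be the other facets containing $p$ and $q$, respectively. Then $y,a,b$ is a basis of $L$. The matrix $Z$ vanishes only at the pair $\{a,b\}$ and at pairs involving $y$.

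If $G_y\ne\{0\}$, then (B) gives $x\in G_y$ with $y^Tx>0$. There is a matrix $Y'\in\mathbb S(L)$ with $Y'y=x$ and $a^TY'b=0$, and it contradicts (C). Hence $G_y=\{0\}$, and $Yy=0$ for all $Y\in\mathbb P(L)$.

*Case 2b: no facet contains both $p$ and $q$.* Then $p+q$ is interior to $C$ in $L$, so $y^Tx$ takes both signs on $C$. Let $\mathcal A_p$ and $\mathcal A_q$ be the sets of normals of the facets containing $p$ and $q$. They are disjoint and have at most two elements each. The matrix $Z$ vanishes exactly at the pairs with one member in each set.

Let $U=L\cap p^\perp$ and $V=L\cap q^\perp$. These planes span $L$ and meet in the line spanned by $y$. Every bilinear form on $U\times V$ is the restriction of some $Y'\in\mathbb S(L)$. Indeed, for bases $y,u$ of $U$ and $y,v$ of $V$, the form prescribes four independent entries of a symmetric matrix in the basis $y,u,v$.

Suppose that $|\mathcal A_p|\le1$. Since $y$ is not parallel to a facet normal, there is a linear form on $U$ that vanishes on $\mathcal A_p$ and equals $1$ at $y$. Its product with a linear form on $V$ that equals $1$ at $y$ contradicts (C). Hence $\mathcal A_p=\{a_1,a_2\}$, and likewise $\mathcal A_q=\{b_1,b_2\}$.

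These sets are bases of $U$ and $V$. Since $y^Tx$ takes both signs on $C$, we can rescale and renumber the normals so that $y=a_1-a_2=b_1-b_2$. Then, for every $Y\in\mathbb S(L)$,

$$y^TYy=a_1^TYb_1+a_2^TYb_2-a_1^TYb_2-a_2^TYb_1.\tag{11}$$

If $a_1\not\sim b_1$, the bilinear form with value $1$ at $(a_1,b_1)$ and $0$ at the other three pairs contradicts (C). So $a_1\sim b_1$, and similarly $a_2\sim b_2$.

For $Y\in\mathbb P(L)$ with $y^TYy\ge0$, relations (8) and (11) now force all four terms in (11) to vanish. Thus $Y$ vanishes on $U\times V$. It follows that $Yy$ is orthogonal to $U+V=L$, so $Yy=0$. $\square$

### 3.3 The convergence rate

The next lemma is the standard passage from an error bound to a penalty estimate.

**Lemma 4** *Let $\mathbb K$ be a closed cone with $\Gamma\subset\mathbb K\subset\mathbb D$, and let $0<\theta<1$. Suppose that $\operatorname{dist}(X,\mathbb K\cap\mathbb F)\le\kappa(H_1\bullet X)^\theta$ for all $X\in\mathbb K\cap\mathbb B$. Then $\Delta(\lambda,\mathbb K)=O(\lambda^{-\theta/(1-\theta)})$.*

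*Proof* By Conditions (b) and (c) and compactness, there is $\mu>0$ with $(H_0+H_1)\bullet X\ge\mu\operatorname{tr}X$ on $\mathbb D$. Let $X$ be feasible for (5), and put $\epsilon=H_1\bullet X$.

If $\epsilon>1$, then $\|X\|\le\operatorname{tr}X\le2\epsilon/\mu$. The objective value of $X$ is at least $(\lambda-2\|Q_0\|/\mu)\epsilon$. This exceeds $\eta(\mathbb K)$ for all $\lambda$ above a threshold independent of $X$.

If $\epsilon\le1$, then $\operatorname{tr}X\le2/\mu$. After scaling, the hypothesis gives $Y\in\mathbb K\cap\mathbb F$ within a fixed multiple of $\epsilon^\theta$ of $X$. By Condition (c), $Y$ is zero or a positive multiple of a feasible solution of (4). Hence $(Q_0-\eta(\mathbb K)H_0)\bullet Y\ge0$. For a constant $\kappa'>0$, we obtain

$$\eta(\mathbb K)-(Q_0+\lambda H_1)\bullet X\le(Q_0-\eta(\mathbb K)H_0)\bullet(Y-X)-\lambda\epsilon\le\kappa'\epsilon^\theta-\lambda\epsilon.$$

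The right-hand side is negative unless $\epsilon^{1-\theta}\le\kappa'/\lambda$. It is therefore at most $\kappa'(\kappa'/\lambda)^{\theta/(1-\theta)}$. $\square$

**Theorem 1** *Suppose that Conditions (a), (b) and (c) hold, and let $k$ be given by (6). Then:*

(i) $\operatorname{dist}(X,\mathbb F)\lesssim(H_1\bullet X)^{1/2^{k+1}}$.

(ii) $\Delta(\lambda,\mathbb D)=O(\lambda^{-\alpha_k})$ *as* $\lambda\to\infty$, *where* $\alpha_k=1/(2^{k+1}-1)$.

*Proof* The subspace $L=\ker P$ is admissible, and $\rho_L(X)\lesssim(H_1\bullet X)^{1/2}$. We shrink $L$ in three stages.

1. Apply Lemma 1(ii) until $L$ is reduced. Then $L$ is spanned by nonnegative vectors of $\ker P$, so $\dim L\le r$.
2. Apply Lemma 1(i) until $L=M$ or $\dim L\le3$. Each application starts from a dimension greater than $\max\{s,3\}$, so there are at most $k$ of them.
3. If $L\ne M$, apply Lemma 1(ii) until $L$ is reduced.

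The final subspace is regular, either because it equals $M$ or by Lemma 3. Only the second stage changes the exponent, so $\rho_L(X)\lesssim(H_1\bullet X)^{1/2^{k+1}}$. Lemma 2 gives (i), and Lemma 4 gives (ii). $\square$

## 4 Worst-case instances

### 4.1 Instances with prescribed dimensions

**Theorem 2** *Let $0\le f\le d$ be integers, and let $k=\max\{0,d-\max\{f,2\}\}$. There is a QOP (1) with integer data, a polytope of dimension $d$ and a feasible set of affine dimension $f$, such that $\eta(\mathbb D)=\zeta$ and*

$$\Delta(\lambda,\mathbb D)\ge\tfrac15\lambda^{-\alpha_k}\qquad\text{for all }\lambda\ge1.$$

*Proof* Suppose first that $k=0$. Minimize $-2w$ over $(u,w)\in\mathbb R^{d+1}_+\times\mathbb R_+$ subject to

$$\sum_iu_i=1,\qquad w=1,\qquad wu_i=0\quad(i>f+1).$$

The dimensions are as required, and $\eta(\mathbb D)=\zeta=-2$. The rank-one matrix given by $u=e_1$ and $w=1+1/\lambda$ has value $-2-1/\lambda$ in (5). Hence $\Delta(\lambda,\mathbb D)\ge1/\lambda$.

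Now let $k\ge1$. We begin with $f=2$, so that $d=k+2$.

*The instance.* A *sign variable* is an expression $\sigma=u^+-u^-$, where $u^\pm\ge0$, $u^++u^-=1$ and $u^+u^-=0$. Take sign variables $y_0,y_1$ and $v_j,w_j$ for $1\le j\le k$. Read the subscript of $y_j$ modulo $2$. The problem is

$$\begin{array}{ll}\text{minimize}&y_0(v_1-y_1)\\ \text{subject to}&v_j+w_j-2y_j=v_{j+1}-y_{j+1}\quad(1\le j<k),\\&v_k+w_k-2y_k=0.\end{array}\tag{12}$$

The $k$ equations are independent, since $w_j$ occurs only in the $j$th one. The polytope is affinely equivalent to a central section of $[-1,1]^{2k+2}$ and has dimension $k+2$.

*The DNN value.* Let $X$ be feasible for (4) with $\mathbb K=\mathbb D$. By (3), the Gram vectors $g^\pm$ of a sign variable $\sigma$ are orthogonal and sum to the unit vector $g_0$. So $\hat\sigma=g^+-g^-$ is a unit vector. These unit vectors satisfy the equations in (12).

The last equation forces $\hat v_k=\hat w_k=\hat y_k$. By downward induction, $\hat v_j=\hat w_j=\hat y_j$ for all $j$. Thus $\eta(\mathbb D)=\zeta=0$. The same argument shows that (12) has exactly four feasible points, parametrized linearly by $(y_0,y_1)\in\{\pm1\}^2$. Hence $f=2$.

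*A nearly feasible matrix.* Let $\hat y_0,\hat y_1$ be an orthonormal basis of a plane, and let $0<\tau\le1$. We choose numbers $t_j\in(0,1/4]$, starting with $t_1=\tau/4$. With $c_j=\sqrt{1-t_j^2}$, put

$$\hat v_j=c_j\hat y_j-t_j\hat y_{j+1}.$$

For $j<k$, define $\hat w_j$ by the $j$th equation of (12):

$$\hat w_j=(2-c_j-t_{j+1})\hat y_j+(t_j+c_{j+1}-1)\hat y_{j+1}.$$

Expanding the norm and using $1-c_i\le t_i^2$, we get

$$\begin{aligned}\|\hat w_j\|^2-1&=4(1-c_j)-2(2-c_j)t_{j+1}+2(1-c_{j+1})(1-t_j)\\&\le4t_j^2-2t_{j+1}+2t_{j+1}^2.\end{aligned}$$

The left-hand side is positive at $t_{j+1}=0$ and negative at $t_{j+1}=4t_j^2\le1/4$. So we can choose $t_{j+1}\in(0,4t_j^2)$ with $\|\hat w_j\|=1$. These choices give $4t_j\le\tau^{2^{j-1}}$ for all $j$.

Finally, let $\hat w_k=c_k\hat y_k+t_k\hat y_{k+1}$. The residual of the last equation has norm

$$2(1-c_k)\le2t_k^2\le\tau^{2^k}/8.$$

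Let $g_0$ be a unit vector orthogonal to the plane, and represent each sign variable by $g^\pm=(g_0\pm\hat\sigma)/2$. All these vectors make an angle of at most $\pi/4$ with $g_0$, so their Gram matrix $X$ lies in $\mathbb D$. Also $g^++g^-=g_0$ and $\langle g^+,g^-\rangle=0$. By (3),

$$H_0\bullet X=1,\qquad Q_0\bullet X=-\tau/4,\qquad H_1\bullet X\le\tau^{2^{k+1}}/64.$$

Taking $\tau=\lambda^{-\alpha_k}$ gives

$$\eta(\lambda,\mathbb D)\le-\tau/4+\tau/64\le-\tau/5.$$

*Other values of $f$.* If $f>2$, add $f-2$ unconstrained sign variables and represent each by $\hat\sigma=\hat y_0$. Both dimensions increase by $f-2$, and the values computed above are unchanged.

If $f<2$, choose $3-f$ patterns $(\epsilon_0,\epsilon_1)\in\{\pm1\}^2$. For each of them, add a variable $z\ge0$ and the equation

$$z=3-2\epsilon_0y_0-2\epsilon_1y_1.$$

Each such equation removes exactly one of the four feasible points. The remaining $f+1$ points have affine dimension $f$. The polytope keeps its dimension, because $z>0$ at the center of the cube. We still have $\eta(\mathbb D)=\zeta=0$.

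Represent $z$ by $3g_0-2\epsilon_0\hat y_0-2\epsilon_1\hat y_1$. Since $2\sqrt2<3$, this vector also makes an angle of at most $\pi/4$ with $g_0$. The enlarged Gram matrix lies in $\mathbb D$ and has the same three values as before. $\square$

Problem (12) has $2k+2$ binary variables, $k$ further equations, and an objective function bounded by $2$ in absolute value on the polytope. Its gap is nevertheless at least $1/10$ for $1\le\lambda\le2^{2^{k+1}-1}$. With 22 binary variables, this range extends to $2^{2047}$, beyond the largest double-precision number.

### 4.2 Instances with a prescribed matrix order

Problem (12) uses a matrix of order $4k+5$. The next construction uses only one new row for each squaring.

Let $\alpha^*(n)$ be the supremum of all $\alpha$ such that $\Delta(\lambda,\mathbb D)=O(\lambda^{-\alpha})$ for every problem (2) in $n$ variables that satisfies Conditions (a), (b) and (c). We have not optimized the constants in the following theorem.

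**Theorem 3** *For $n\ge1340$,*

$$\frac1{2^{n-3}-1}\le\alpha^*(n)\le\frac1{2^{n-1337}-1}.$$

*The second inequality is witnessed by a QOP (1) with 668 linear equations and data in $\{0,\pm1\}$.*

*Proof* If $r=n$, then $P=O$. By Condition (c), a positive multiple of each $e_i$ is then feasible for (2), so $s=n$ and $k=0$. If $r<n$, then $k\le n-4$. The first inequality follows from Theorem 1.

*The instance.* Let $\ell=n-1332\ge8$. For $i\ge4$, put

$$\pi(i)=2\lfloor i/4\rfloor+(i\bmod2).$$

Then $2\le\pi(i)\le i-2$, the numbers $\pi(i)$ and $i$ have the same parity, and $\pi$ takes each value at most twice.

Let $T$ be the graph on $\{2,\dots,\ell\}$ with edges $\{\pi(i),i\}$ and $\{\pi(i),i+1\}$ for $4\le i<\ell$. These edges are distinct by parity, and all degrees are at most $6$. Each vertex has at most $36$ other vertices within distance two. We can therefore color the vertices with $37$ colors so that no closed neighborhood repeats a color.

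Take nonnegative variables $z_2,\dots,z_\ell$, and nonnegative variables $v_J,w_J$ for each of the $666$ pairs $J$ of distinct colors. This makes $n-1$ variables. Fix an order within each pair $J$. Let $\delta_J$ be the sum of the $z_i$ of its first color minus the sum of the $z_i$ of its second color.

Call the triples $(i;i,\pi(i))$ and $(\pi(i);i,i+1)$, for $4\le i<\ell$, *marked*. In a marked triple $(h;j,j')$, the vertices $j,j'$ are distinct members of the closed neighborhood of $h$, so their colors form a pair $J$.

We minimize $-z_4^2$ subject to the following constraints:

- $v_J-w_J=\delta_J$ for every $J$, $z_\ell=0$, and the sum of all variables equals $1$;
- $z_iz_j=0$ for distinct nonadjacent vertices $i,j$;
- $z_hv_J=z_hw_J=0$ for every marked triple $(h;j,j')$ with color pair $J$.

There are $668$ equations, and the polytope is bounded. The point with $z=0$ and $v_J=w_J=1/1332$ is feasible.

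*The DNN value.* Denote Gram vectors by hats. If the vectors of nonadjacent vertices are orthogonal, the coloring gives

$$\langle\hat z_h,\hat\delta_J\rangle=\pm\big(\langle\hat z_h,\hat z_j\rangle-\langle\hat z_h,\hat z_{j'}\rangle\big)\tag{13}$$

for each marked triple. For a feasible solution of (4), the left-hand side vanishes. Hence

$$\|\hat z_i\|^2=\langle\hat z_i,\hat z_{\pi(i)}\rangle=\langle\hat z_{i+1},\hat z_{\pi(i)}\rangle\qquad(4\le i<\ell).\tag{14}$$

Since $\hat z_\ell=0$, downward induction gives $\hat z_4=0$. Thus $\eta(\mathbb D)=0$.

*A nearly feasible matrix.* For small $t>0$, set

$$\nu_2=\nu_3=1,\qquad\nu_4=t,\qquad\nu_{i+1}=12\nu_i^2/\nu_{\pi(i)}\quad(i\ge4).$$

Then $\nu_i=\kappa_it^{\gamma_i}$ with constants $\kappa_i>0$, where

$$\gamma_2=\gamma_3=0,\qquad\gamma_4=1,\qquad\gamma_{i+1}=2\gamma_i-\gamma_{\pi(i)}.$$

By induction, $\gamma_i$ is strictly increasing for $i\ge3$, and $\gamma_i\le2^{i-4}$ for $i\ge4$. Moreover, $\gamma_8=16$ and $\pi(i)-i\le-2\lfloor i/4\rfloor$. Dividing the recursion by $2^{i-3}$ and summing gives

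$$\frac{\gamma_\ell}{2^{\ell-4}}\ge1-\sum_{i\ge8}2^{\pi(i)-i-1}\ge1-2\sum_{j\ge2}4^{-j}=\frac56.$$

In particular, $\gamma_\ell\ge2^{\ell-5}=2^{n-1337}$.

Let $R$ be the symmetric matrix with unit diagonal, with

$$R_{\pi(i),i}=\nu_i/\nu_{\pi(i)},\qquad R_{\pi(i),i+1}=1/12\qquad(4\le i<\ell),$$

and with zeros elsewhere. For small $t$, each row has at most six nonzero off-diagonal entries, all in $(0,1/12]$. So all eigenvalues of $R$ are at least $1/2$. Let $\xi_2,\dots,\xi_\ell$ have Gram matrix $R$, and put $\hat z_i=\nu_i\xi_i$. These vectors satisfy (14), and the vectors of nonadjacent vertices are orthogonal.

For each $J$, define $v'_J$ and $w'_J$ in the span of the $\xi_i$ by

$$\langle v'_J,\xi_i\rangle=\max\{\langle\hat\delta_J,\xi_i\rangle,0\},\qquad\langle w'_J,\xi_i\rangle=\max\{-\langle\hat\delta_J,\xi_i\rangle,0\}.$$

Then $v'_J-w'_J=\hat\delta_J$. By the eigenvalue bound, the norms of these vectors are at most some $\kappa$ independent of small $t$. Take a unit vector $\xi$ orthogonal to all $\xi_i$, and put

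$$\hat v_J=v'_J+\kappa\xi,\qquad\hat w_J=w'_J+\kappa\xi.$$

Let $g_0$ be the sum of all $\hat z_i$, $\hat v_J$ and $\hat w_J$.

All inner products among these vectors are nonnegative. By (13) and (14), every complementarity term in (3) vanishes. The only equation with a nonzero residual is $z_\ell=0$. Also, $\|g_0\|\ge\|\hat z_2\|=1$, and $\|g_0\|$ stays bounded as $t\to0$. Dividing the Gram matrix by $\|g_0\|^2$ gives

$$\eta(\lambda,\mathbb D)\le\frac{-t^2+\lambda\kappa_\ell^2t^{2\gamma_\ell}}{\|g_0\|^2}.$$

For large $\lambda$, take $t^2=(2\kappa_\ell^2\lambda)^{-1/(\gamma_\ell-1)}$. The numerator becomes $-t^2/2$. Thus $\Delta(\lambda,\mathbb D)$ is at least a positive constant times $\lambda^{-1/(\gamma_\ell-1)}$, which proves the second inequality. $\square$

### 4.3 Other cones

The convergence result of [9] covers every closed cone between $\Gamma$ and $\mathbb D$. Assertion (i) below is a routine consequence of Hoffman's bound. It shows that the slow rates above come from replacing $\mathbb C^*$ by $\mathbb D$. Assertion (ii) shows that no rate holds for all intermediate cones.

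**Proposition 1** *Suppose that Conditions (a), (b) and (c) hold.*

(i) $\Delta(\lambda,\mathbb C^*)=O(1/\lambda)$.

(ii) *Suppose that $\eta(\mathbb D)<\zeta$, and let $\omega(\lambda)>0$ tend to $0$ as $\lambda\to\infty$. There is a closed convex cone $\mathbb K$ with $\mathbb C^*\subset\mathbb K\subset\mathbb D$ such that $\Delta(\lambda,\mathbb K)\ge\omega(\lambda)$ for all large $\lambda$.*

*Proof* (i) Let $x\ge0$. Form a set $I$ by taking, from each pair in $\mathcal E$, an index of the smaller coordinate of $x$. Then $\|Px\|$ and the $x_i$ with $i\in I$ are bounded by a constant times $(H_1\bullet xx^T)^{1/2}$.

Let $y$ be the projection of $x$ onto $\{y\ge0:Py=0,\ y_I=0\}$. Then $yy^T\in\mathbb F$ and $\|y\|\le\|x\|$. There are finitely many sets $I$, so Hoffman's bound gives

$$\|xx^T-yy^T\|\le\kappa\|x\|(H_1\bullet xx^T)^{1/2}$$

with $\kappa$ independent of $x$. Sum this over a decomposition of $X\in\mathbb C^*\cap\mathbb B$ into elements of $\Gamma$, and apply the Cauchy–Schwarz inequality. This gives the hypothesis of Lemma 4 with $\theta=1/2$.

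(ii) Let $\delta=\zeta-\eta(\mathbb D)$. Let $X^*\in\Gamma$ correspond to an optimal solution of (2), and let $Y$ be optimal for (4) over $\mathbb D$. By Condition (b), some interior point $W$ of $\mathbb D$ satisfies $H_0\bullet W=1$ and $H_1\bullet W>0$.

Choose $0<\lambda_2<\lambda_3<\cdots$ tending to infinity such that $\omega(\lambda)\le\delta/(2i)$ for $\lambda\ge\lambda_i$. Then choose $\epsilon_i\in(0,1/i]$ with

$$\epsilon_i\big(|Q_0\bullet W-\zeta|+\lambda_{i+1}H_1\bullet W\big)\le\delta/(2i),$$

and put $X_i=(1-1/i-\epsilon_i)X^*+Y/i+\epsilon_iW$.

Let $\mathbb K$ be the convex cone generated by $X^*$, the $X_i$, and the elements of $\Gamma$ with trace one. The generators form a compact set on which the trace is positive, so $\mathbb K$ is closed. Since $H_1\bullet X_i>0$, every feasible solution of (4) over $\mathbb K$ is a convex combination of matrices $xx^T$ with $x$ feasible for (2). Hence $\eta(\mathbb K)=\zeta$.

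For $\lambda\in[\lambda_i,\lambda_{i+1}]$, the matrix $X_i$ shows that $\eta(\lambda,\mathbb K)\le\zeta-\delta/(2i)\le\zeta-\omega(\lambda)$. $\square$

## 5 Applications to combinatorial problems

Theorem 1 gives the rate $O(1/\lambda)$, for every objective function, when $f=d$ or $d\le2$. The condition $f=d$ is the affine hull condition that Tunçel [16] related to strict feasibility of semidefinite relaxations. We check that $k=0$ for the four formulations tested in [9, Sect. 5].

*Binary integer quadratic problems.* The polytope is a cube and the feasible set is its vertex set. Thus $f=d$.

*Quadratic multiple knapsack problems.* Suppose that each item, taken alone, satisfies all capacity constraints, as in the instances of [9]. The empty selection and the single-item selections are then feasible. They affinely span the polytope, so $f=d$.

*Maximum stable set problems.* The formulation is (2) with $H_0$ the identity and $H_1$ the adjacency matrix of a graph with at least one edge. Here $P=O$ and every $e_i$ is feasible, so $r=s=n$.

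*Quadratic assignment problems.* The polytope is the set of doubly stochastic matrices and the feasible set is the set of permutation matrices. By Birkhoff's theorem, $f=d$.

Hence $\Delta(\lambda,\mathbb D)=O(1/\lambda)$ in all four cases. One linear equation can destroy this rate. For $k=1$, problem (12) has four binary variables and one further equation, and its gap is $\Theta(\lambda^{-1/3})$.

## 6 Concluding remarks

For feasible QOPs (1) over a polytope, we have replaced the convergence statement of [9] by a rate whose exponent is optimal for every pair of dimensions $(d,f)$. The rate is $O(1/\lambda)$ for the formulations on which the method was tested in [9]. For binary problems with general linear equations, the parameter needed for a fixed accuracy can be doubly exponential in the number of variables, even when the DNN relaxation is exact.

Two questions remain. The constant in Theorem 1 depends on the instance, and we have not estimated it. Also, Theorem 3 determines $\alpha^*(n)$ only up to an absolute constant factor.
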